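# On the Term Weighting of doc2vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** TF-IDF is given by a formula, whereas Paragraph Vector (`doc2vec`) is only defined as the solution of an optimization problem. We prove that, for Gaussian word vectors, `doc2vec` has a formula too: the embedding of any fixed document is close to a random projection of a deterministic weighted bag of words. With $D$ words, no bias, and a large embedding dimension $d$, the worst-case squared relative error has exact order $1/\log(D/d)$. We then identify the weights. For short documents, they are the *minimum* of a rescaled term frequency and the inverse document frequency. For long documents, they are the smooth inverse frequency weights, whose smoothing parameter turns out to be set by $d$.

## 1. Introduction

Text vectorizers are usually sorted into those that count words, such as TF-IDF, and those that fit a model to each document, such as `doc2vec` (Le & Mikolov, 2014). The difference is visible in the robustness analysis of Catellier et al. (2023). Their bounds for TF-IDF are read off a formula. For `doc2vec`, they must follow an unknown minimizer along a differential equation. This bounds how far the embedding moves, but does not say where it is. It suggests a more basic question:

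> *Is `doc2vec` a **term weighting scheme** in disguise, and if so, which one?*

We answer it when the word vectors are Gaussian and independent of the document. The document itself is arbitrary.

**Contributions.** We establish:

- the **exact error of every term weighting** as an approximation of `doc2vec`, which singles out an optimal one (Theorem 3.1);
- that the optimal error is **small for every document**, at a sharp rate (Theorem 3.3 and Proposition 3.4);
- that the optimal weights reduce to **min(TF, IDF)** in one regime (Theorem 4.1) and to **smooth inverse frequency** in another (Theorem 4.2).

**Related work.** *(Averages of word vectors).* Arora et al. (2016) model word vectors as scaled Gaussians and show that the softmax normalizer is nearly constant over most directions. Treating it as constant leads to the plain average of word vectors. The fitted embedding, however, is not a typical direction, and we find that the plain average can be far off. Arora et al. (2017) obtain the smooth inverse frequency (SIF) weights by linearizing a modified mixture model, with a parameter left to be tuned. See Ethayarajh (2018) for a variant and Karipbayeva et al. (2019) for a critique. Yokoi et al. (2024) explain how a Zipfian base measure favors rare words. Bing et al. (2026) bound the error of the softmax estimator with random features when tokens are sampled from a softmax mixture.

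*(Implicit factorization).* Following Levy & Goldberg (2014), Ai et al. (2016) connect `doc2vec` with negative sampling to a TF-IDF-like weighting. This is the closest answer to our question that we know. It optimizes every word–document inner product separately, and so does not account for $d\ll D$.

*(High-dimensional estimation).* Our weights solve a system of the kind found by El Karoui et al. (2013) and Sur & Candès (2019), and we use the min-max method of Gordon (1988), Stojnic (2013), and Thrampoulidis et al. (2014). Such systems are usually justified for proportional dimensions. We need bounds that are uniform over documents and allow $D$ to be almost exponential in $d$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\wedge$ for the coordinate-wise minimum. Positive and negative parts are $y_+$ and $y_-$, and $\log_+y=(\log y)_+$.

## 2. Framework

A document $x$ is a sequence of $T$ tokens in $[D]$, with $D\ge2$ and term frequencies $f\in\mathbb R^D$. The word vectors $r_j$ are the rows of $R\in\mathbb R^{D\times d}$. Given $q\in\mathbb R^d$, the distributed bag of words model (PVDBOW) predicts word $j$ with probability proportional to $p_je^{\langle r_j,q\rangle}$. The positive probability vector $p$ encodes the bias of the softmax layer, and stands for the corpus frequencies. Uniform $p$ gives the bias-free model of Catellier et al. (2023). For a regularization parameter $\alpha>0$, the embedding is

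$$
q(x):=\arg\min_{q}\Big\{L(Rq)+\frac\alpha2\|q\|^2\Big\},\qquad L(z):=\log\sum_jp_je^{z_j}-\langle f,z\rangle. \tag{1}
$$

Throughout, **$x$ and $p$ are deterministic and $R$ has independent $\mathcal N(0,1)$ entries.** We exclude the case $f=p$, in which $q(x)=0$.

**The weights.** Let $g\sim\mathcal N(0,I_D)$. Given scalars $\rho,\tau,\kappa$, let $W_j$ be the unique solution of

$$
W_j+S_j=\tau f_j,\qquad\text{where } S_j:=dp_j\,e^{W_j+\rho g_j-\kappa}. \tag{2}
$$

We choose the scalars so that

$$
\sum_j\mathbb EW_j=0,\qquad \alpha\tau+\sum_j\mathbb E\frac{S_j}{1+S_j}=d,\qquad \sum_j\mathbb EW_j^2=d\rho^2. \tag{3}
$$

**Lemma 2.1 (Existence).** *System (3) has a solution with $\rho>0$ and $d/(1+\alpha)\le\tau\le d/\alpha$.*

We fix such a solution and define the *weights* and the *residual variance* of $x$ by

$$
w_j:=\mathbb EW_j,\qquad V:=\frac1d\sum_j\operatorname{Var}W_j=\rho^2-\frac{\|w\|^2}d .
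$$

They involve only one-dimensional integrals and do not depend on $R$.

## 3. `doc2vec` as a weighted bag of words

Any term weighting $u\in\mathbb R^D$ yields a vector $R^\top u/d=\frac1d\sum_ju_jr_j$. Our first result gives its distance to $q(x)$. For a large enough absolute constant $C$, set

$$
\Delta(\varepsilon):=\frac{C(1+1/\alpha)}{\varepsilon^2}\sqrt{\frac{\log D}d}.
$$

**Theorem 3.1 (Error of a term weighting).** *Fix $u\in\mathbb R^D$ and $\varepsilon\in(0,1/2]$. With probability at least $1-\Delta(\varepsilon)$,*

$$
\left|\,\Big\|q(x)-\frac{R^\top u}d\Big\|^2-\frac{\|u-w\|^2}d-V\right|\le\varepsilon\Big(\rho^2+\frac{\|u\|^2}d\Big).
$$

Taking $u=0$ shows that $\|q(x)\|\approx\rho$. More generally, **$w$ is the best term weighting, and $V$ is the part of `doc2vec` that no term weighting explains.** To show that this part is small, we need rare words in the dictionary.

**Definition 3.2 (Diffuse dictionary).** Let $K\ge1$, and call word $j$ *rare* if $dp_j\le e^{-K}$. We say that $p$ is *$K$-diffuse* if at most $d/K$ words are not rare and the rare words have total mass at least $1/K$.

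Uniform $p$ is $K$-diffuse with $K=\log(D/d)$ once $D\ge3d$. Zipf's law $p_j\propto1/j$ is $K$-diffuse with $K=\frac12\log\log D$ when $D\ge d^{1+c}$, for fixed $c>0$ and large $D$.

**Theorem 3.3 (Closed form).** *If $p$ is $K$-diffuse, then $V\le33\rho^2/K$ for every document and every $\alpha>0$. Consequently, for $\varepsilon\in(0,1/2]$, with probability at least $1-2\Delta(\varepsilon)$,*

$$
\Big\|q(x)-\frac1d\sum_jw_jr_j\Big\|^2\le\Big(\frac{66}K+4\varepsilon\Big)\|q(x)\|^2 .
$$

Thus **`doc2vec` is essentially a random projection of $w$**, however long or repetitive the document. Random projections nearly preserve angles, so the cosine similarity of two embeddings is close to that of their weight vectors. The rate cannot be improved.

**Proposition 3.4 (Sharpness).** *For every $\alpha>0$ there are $c,K_0>0$ with the following property. Let $p$ be uniform, $K=\log(D/d)\ge K_0$, and $d\ge K/c$. A document made of $\lfloor cd/K\rfloor$ distinct words, each used once, has $V\ge c\rho^2/(64K)$.*

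**Why the residual is small.** The ratio $S_j/(1+S_j)$ measures how strongly $W_j$ reacts to the noise $g_j$. By (3), the expected ratios sum to less than $d$. A rare word can have a large expected ratio only if its weight is large, and this happens for $O(d/K)$ words. For the other rare words, the Poincaré inequality only gives the trivial bound $V\le\rho^2$. Hypercontractivity gains the missing factor $K$, as in the inequality of Talagrand (1994).

**The distributed memory models.** PVDMmean and PVDMconcat add a projected context $o_t\in\mathbb R^d$ to $q$ at each of the $T$ predicted positions. Their embedding $q_{\rm DM}(x)$ is obtained by replacing $L(Rq)$ with $\frac1T\sum_tL(R(q+o_t))$ in (1).

**Proposition 3.5 (Adding context).** *Let the $o_t$ be deterministic and $U^2:=\frac1T\sum_t\|o_t\|^2$. Then*

$$
\mathbb E\|q_{\rm DM}(x)-q(x)\|^2\le\Big(2+\frac{4\log D}d\Big)\frac{U^2}\alpha .
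$$

The closed form therefore extends to these models when $U^2\ll\alpha\rho^2$.

## 4. Identifying the weights

### 4.1 The minimum of TF and IDF

Set $v_j:=\log_+\frac1{dp_j}$. A document of $d$ tokens drawn from $p$ contains word $j$ with probability $1-(1-p_j)^d$. Hence $v_j$ is within $1/2$ of the inverse document frequency in a large corpus of such documents.

**Theorem 4.1 (Capped term frequencies).** *Let $p$ be $K$-diffuse with $K\ge32$. For a constant $C_\alpha$ depending only on $\alpha$, every document satisfies*

$$
\big\|w-(\tau f)\wedge(v+\kappa_+)\big\|\le C_\alpha\sqrt{d/K}\,(\rho+\log K). \tag{4}
$$

*Moreover, define $u$ and $\tau_0$ by*

$$
u_j=\min(\tau_0f_j,\,v_j),\qquad \alpha\tau_0+\sum_ju_j=d, \tag{5}
$$

*and let $\rho_0:=\|u\|/\sqrt d$. Then*

$$
\|w-u\|\le C_\alpha\sqrt{d/K}\,(\rho_0^2+\log K). \tag{6}
$$

For large $K$, the relative error in (6) is small when $(\log K)/\sqrt K\ll\rho_0\ll\sqrt K$. This includes documents of length of order $d$ that contain order $d$ distinct rare words, each a bounded number of times. For larger embeddings, (4) shows that the form survives with all caps raised by a common amount.

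So **where TF-IDF multiplies TF by IDF, `doc2vec` takes their minimum.** A total weight of $d-\alpha\tau_0$ is shared in proportion to term frequency, and no word receives more than its IDF. A similar saturation is built by hand into BM25 (Robertson & Zaragoza, 2009).

The cap can matter a great deal. Fix $\alpha$, let $p$ be uniform, and let $K=\log(D/d)\to\infty$ with $K^2=o(d)$. Let $x$ consist of $d$ distinct words, and overwrite $\lfloor d^{2/3}\rfloor$ of them with copies of one new word. The cosine similarity between the two frequency vectors tends to $0$. Yet (5) changes by only $o(\sqrt d)$, while $\rho_0\to1/(1+\alpha)$. The cosine similarity between the two `doc2vec` embeddings therefore tends to $1$ in probability.

### 4.2 Smooth inverse frequency

We now consider documents close to the corpus, as measured by

$$
\zeta:=\max_j\frac{|f_j-p_j|}{p_j+1/d}.
$$

For instance, $\zeta$ is small with high probability for $T\gg d\log D$ tokens drawn from $p$. Rare words may still be heavily over-represented, provided their frequency is much less than $1/d$.

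**Theorem 4.2 (SIF weights).** *Suppose the words with $p_j\le1/d$ have total mass at least $\beta>0$. Define $a>0$, $\theta$, and $u$ by*

$$
\frac\alpha a+\sum_j\frac{p_j}{a+p_j}=d,\qquad u_j=\frac{f_j-\theta p_j}{a+p_j},\qquad\sum_ju_j=0. \tag{7}
$$

*There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that $\|w-u\|\le C\sqrt\zeta\,\|w\|$ whenever $\zeta\le c$.*

For these weights,

$$
aR^\top u=\frac1T\sum_{t}\frac a{a+p_{x_t}}\,r_{x_t}-\theta\sum_j\frac{ap_j}{a+p_j}\,r_j .
$$

The first term is the SIF average of Arora et al. (2017). The second lies along a direction shared by all documents. Hence **SIF arises from the plain softmax, and its parameter is set by the embedding dimension.** For Zipf's law with $D=10^5$, $d=300$, and small $\alpha$, (7) gives $a\approx2\times10^{-3}$. Arora et al. use the empirically chosen value $10^{-3}$ in that dimension.

## 5. Conclusion

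With Gaussian word vectors, `doc2vec` is close to a term weighting followed by a random projection. One system of equations yields both capped term frequencies and SIF.

Trained word vectors are correlated with the documents they embed, and our theorems do not cover this. Adding a low-rank semantic component to $R$ is a natural next step, as is treating negative sampling. Our rates are logarithmic and we report no experiments, so the accuracy of the formulas at practical sizes remains to be measured.

## References

- Ai, Yang, Guo, Croft. Analysis of the paragraph vector model for information retrieval. *ICTIR*, 2016.
- Arora, Li, Liang, Ma, Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 2016.
- Arora, Liang, Ma. A simple but tough-to-beat baseline for sentence embeddings. *ICLR*, 2017.
- Bing, Bunea, Wegkamp, Wu. Near-purity screening and dominant-atom estimation in softmax mixtures and their ensembles. arXiv:2611.12647, 2026.
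- Catellier, Vaiter, Garreau. On the robustness of text vectorizers. *ICML*, 2023.
- Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
- El Karoui, Bean, Bickel, Lim, Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- Ethayarajh. Unsupervised random walk sentence embeddings. *RepL4NLP*, 2018.
- Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
- Karipbayeva, Sorokina, Assylbekov. A critique of the smooth inverse frequency sentence embeddings. arXiv:1909.13494, 2019.
- Le, Mikolov. Distributed representations of sentences and documents. *ICML*, 2014.
- Levy, Goldberg. Neural word embedding as implicit matrix factorization. *NeurIPS*, 2014.
- Robertson, Zaragoza. The probabilistic relevance framework: BM25 and beyond. *Found. Trends Inf. Retr.*, 2009.
- Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.
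- Sur, Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.
- Thrampoulidis, Oymak, Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
- Yokoi, Bao, Kurita, Shimodaira. Zipfian whitening. *NeurIPS*, 2024.

## A. General organization

This section collects our tools and proves Lemma 2.1. Theorem 3.1 is proved in Section B and Theorem 3.3 in Section C. Section D treats the explicit weights, and Section E the two propositions.

### A.1 Gaussian tools

Let $g,g^{(s)}$ be standard Gaussian vectors with correlation $s$. We use the covariance identity for Lipschitz functions and hypercontractivity (see Chatterjee, 2014):

$$
\operatorname{Cov}(F(g),G(g))=\int_0^1\mathbb E\langle\nabla F(g),\nabla G(g^{(s)})\rangle\,ds,\qquad \mathbb EF(g)F(g^{(s)})\le\big(\mathbb E|F(g)|^{1+s}\big)^{\frac2{1+s}}. \tag{8}
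$$

The first implies the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

**Theorem A.1 (Thrampoulidis et al., 2014, Theorem II.1 and Eq. (21)).** *Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^D$ be compact and convex, and let $\psi$ be continuous and convex-concave. For independent standard Gaussian vectors $g\in\mathbb R^D$ and $g'\in\mathbb R^d$, set*

$$
\Phi=\min_{q\in\mathcal X}\max_{y\in\mathcal Y}\ \langle y,Rq\rangle+\psi(q,y),\qquad
\phi=\min_{q\in\mathcal X}\max_{y\in\mathcal Y}\ \|q\|\langle g,y\rangle+\|y\|\langle g',q\rangle+\psi(q,y).
$$

*Then $\mathbb P(\Phi<c)\le2\mathbb P(\phi\le c)$ and $\mathbb P(\Phi>c)\le2\mathbb P(\phi\ge c)$ for all $c$.*

### A.2 Basics on the scalar equation

Define $\omega:\mathbb R\to(0,\infty)$ by $\omega(c)+\log\omega(c)=c$. It is increasing and convex, with derivative $h:=\omega/(1+\omega)\in(0,1)$. Directly from the definition,

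$$
\omega(c)\le e^c,\qquad|\omega(c)-c_+|\le1+\log_+\omega(c),\qquad(\log h)'=(1+\omega)^{-2}\le1,\qquad h(0)>1/3. \tag{9}
$$

Put $b_j:=\log(dp_j)-\kappa$ and $c_j:=b_j+\tau f_j$. Then (2) reads $S_j=\omega(c_j+\rho g_j)$. We write

$$
h_j:=h(c_j+\rho g_j),\qquad H(c):=\mathbb Eh(c+\rho g_1),\qquad H_j:=H(c_j).
$$

Since $\partial W_j/\partial g_j=-\rho h_j$, integration by parts, Cauchy–Schwarz, and Poincaré give

$$
\mathbb Eg_jW_j=-\rho H_j,\qquad\rho^2H_j^2\le\operatorname{Var}W_j\le\rho^2H_j. \tag{10}
$$

Under (3), we have $\sum_j\mathbb ES_j=\tau$ and $\sum_jH_j=d-\alpha\tau$. Therefore

$$
\alpha\tau\rho^2\le\|w\|^2\le d\rho^2,\qquad\sum_j\mathbb EW_j(W_j+\rho g_j-t)=\alpha\tau\rho^2\quad\text{for all }t\in\mathbb R. \tag{11}
$$

### A.3 Proof of Lemma 2.1

Fix $\rho\ge0$ and $\tau>0$. As $\kappa$ increases, $\sum_j\mathbb ES_j$ decreases from $\infty$ to $0$, so the first equation of (3) determines $\kappa$. Implicit differentiation gives $\partial_\tau\kappa=(\sum_jf_jH_j-1)/\sum_jH_j<0$. Thus every $c_j$ increases with $\tau$, and so does $\alpha\tau+\sum_jH_j$. Since $0<\sum_jH_j<\tau$, the second equation has a unique root. It lies in $[d/(1+\alpha),d/\alpha]$ and is continuous in $\rho$.

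Now $w/\tau$ is a difference of two probability vectors. With (10), this gives $\sum_j\mathbb EW_j^2\le2\tau^2+d\rho^2/(1+\alpha)$, which is less than $d\rho^2$ for large $\rho$. At $\rho=0$ the sum is positive, because $W=0$ would force $f=p$. The intermediate value theorem concludes. ∎

## B. Proof of Theorem 3.1

In this section all implicit constants are absolute. Let $\hat u$ be a unit vector with $u=\|u\|\hat u$, and set

$$
\lambda:=d/\tau\in[\alpha,1+\alpha],\qquad\eta:=\frac{\varepsilon^2\alpha}{1+\alpha},\qquad\mathcal E:=\varepsilon^2\alpha\rho^2 .
$$

Both $\eta\lambda\rho^2$ and $\eta^2\rho^2$ are at most $\mathcal E$.

**Step 1: Exact normalization.** The sum $\sum_jW_j$ vanishes only on average. Let $\hat\kappa(g)$ be the value of $\kappa$ at which it vanishes exactly, and let $\hat W,\hat S,\hat h$ be the corresponding vectors. Put $\delta:=\hat W-W$.

Each $\delta_j$ has the sign of $\hat\kappa-\kappa$ and satisfies $|\delta_j|\le|\hat\kappa-\kappa|$. Hence $\|\delta\|_1=|\sum_jW_j|$ and $\|\delta\|^2\le(\kappa-\hat\kappa)\sum_jW_j$. The gradient $\nabla\hat\kappa=\rho\hat h/\sum_j\hat h_j$ has $\ell^1$ norm $\rho$, while $\nabla\sum_jW_j$ has $\ell^\infty$ norm at most $\rho$. By (8) and (10),

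$$
\mathbb E\|\delta\|^2\le-\operatorname{Cov}\Big(\hat\kappa,\sum_jW_j\Big)\le\rho^2,\qquad\mathbb E\|\delta\|_1^2\le d\rho^2. \tag{12}
$$

Let $Z:=\rho g+\hat W$. The probability vector $\hat s:=\hat S/\tau$ is proportional to $(p_je^{Z_j})_j$, so $\nabla L(Z)=\hat s-f=-\hat W/\tau$. Therefore $Z$ attains

$$
M:=\min_z\Big\{L(z)+\frac{\|z-\rho g\|^2}{2\tau}\Big\},\qquad\text{and}\qquad\nabla_gM=-\rho\hat W/\tau .
$$

**Step 2: Concentration.** We collect four moment bounds.

- The norm $\|W\|$ is $\rho$-Lipschitz in $g$, with second moment $d\rho^2$. Thus $\mathbb E(\|W\|-\rho\sqrt d)^2\le2\operatorname{Var}\|W\|\le2\rho^2$. By (12), $\mathbb E(\|\hat W\|-\rho\sqrt d)^2\le6\rho^2$. In the same way, $\mathbb E(\|g'\|-\sqrt d)^2\le2$.
- Integration by parts gives $\mathbb Eg_j^2W_j^2=\mathbb EW_j^2-2\rho\,\mathbb Eg_jW_jh_j$, whence $\mathbb Eg_j^2W_j^2\le2\mathbb EW_j^2+4\rho^2H_j$. So $\langle g,W\rangle$ has mean $-\rho(d-\alpha\tau)$ and variance at most $6d\rho^2$. Also, $|\langle g,\delta\rangle|\le\|g\|_\infty\|\delta\|_1$.
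- By independence, (10), and (12), $\mathbb E\langle\hat u,\hat W-w\rangle^2\le4\rho^2$.
- By Poincaré, $\operatorname{Var}M\le\rho^2\mathbb E\|\hat W\|^2/\tau^2\le4\lambda^2\rho^4/d$.

Let $G:=1+\|g\|_\infty$, so that $\mathbb EG^2=O(\log D)$. By Cauchy–Schwarz and Markov, the following hold outside an event of probability $O(\eta^{-1}\sqrt{\log D/d})$:

$$
\begin{gathered}
G\Big|\frac{\|g'\|}{\sqrt d}-1\Big|\le\eta,\qquad G\Big|\frac{\|\hat W\|}{\rho\sqrt d}-1\Big|\le\eta,\qquad|\langle g,\hat W\rangle+\rho(d-\alpha\tau)|\le\eta\rho d,\\
|\langle\hat u,\hat W-w\rangle|\le\eta\rho\sqrt d,\qquad|\langle\hat u,g\rangle|\le\eta\sqrt d,\qquad|M-\mathbb EM|\le\eta\lambda\rho^2 .
\end{gathered} \tag{13}
$$

Recall that $L(z)=\max_s\{\langle s-f,z\rangle-\mathrm{KL}(s\|p)\}$ over probability vectors $s$, with maximizer $\hat s$ at $z=Z$. Let $m:=\mathbb EM-\lambda\rho^2/2$. Under (13),

$$
L(Z)=m+O(\mathcal E),\qquad-\mathrm{KL}(\hat s\|p)=L(Z)+\frac{\langle\hat W,Z\rangle}\tau=m+\alpha\rho^2+O(\mathcal E). \tag{14}
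$$

**Step 3: Perturbed problems.** We have $L(0)=0$ and $L\ge-\mathrm{KL}(f\|p)$. So $q(x)$ lies in a deterministic centered ball $\mathcal X$, whose radius we take to be at least $2\rho$. For $|\gamma_1|,|\gamma_2|\le\varepsilon\alpha$, put $\xi:=\gamma_1\rho\hat u/\sqrt d$ and

$$
\Phi(\gamma):=\min_{q\in\mathcal X}\Big\{L(Rq)+\langle\xi,Rq\rangle+\frac{\alpha+\gamma_2}2\|q\|^2\Big\}.
$$

This has the form of Theorem A.1, with $y=s-f+\xi$ and $\psi=\frac{\alpha+\gamma_2}2\|q\|^2-\mathrm{KL}(s\|p)$. Let $\phi(\gamma)$ be the associated auxiliary value. We bound it under (13).

**Step 4: Upper bound at $\gamma=0$.** Take $q=-rg'/\|g'\|$ with $r:=\|\hat W\|/\|g'\|\le2\rho$. Since $-\|\hat W\|\|y\|\le\langle\hat W,y\rangle$, we get $\phi(0)\le L(rg+\hat W)+\alpha r^2/2$. The second derivative of $L$ in direction $g$ is a variance of the $g_j$, so it is at most $G^2$. Thus

$$
L(rg+\hat W)\le L(Z)+|r-\rho|\frac{|\langle g,\hat W\rangle|}\tau+\frac{(r-\rho)^2G^2}2 .
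$$

As $|r-\rho|=O(\eta\rho/G)$, we obtain $\phi(0)\le m+\alpha\rho^2/2+O(\mathcal E)$.

**Step 5: Lower bound.** Take $s=\hat s$, so that $y=\xi-\hat W/\tau$. Let $\chi:=\langle\xi,w\rangle/(\alpha\rho^2)$, which satisfies $|\chi|\le\varepsilon$. By (13),

$$
d\|y\|^2=\lambda\rho^2\big(\lambda-2\alpha\chi+O(\varepsilon^2\alpha)\big),\qquad\langle g,y\rangle=\rho\big(\lambda-\alpha+O(\varepsilon^2\alpha)\big).
$$

Using $\sqrt X\le(X+\lambda^2\rho^2)/(2\lambda\rho)$, we deduce $\|g'\|\|y\|-\langle g,y\rangle\le\alpha\rho(1-\chi+C\varepsilon^2)$. Minimizing over $\|q\|$ and applying (14),

$$
\phi(\gamma)\ge-\mathrm{KL}(\hat s\|p)-\frac{\alpha^2\rho^2(1-\chi+C\varepsilon^2)^2}{2(\alpha+\gamma_2)}
=m+\frac{\alpha\rho^2}2+\langle\xi,w\rangle+\frac{\gamma_2\rho^2}2+O(\mathcal E).
$$

**Step 6: Conclusion.** Theorem A.1 transfers both bounds to $\Phi$, at most doubling each failure probability. Evaluating the perturbed objective at $q(x)$ gives $\Phi(\gamma)\le\Phi(0)+\langle\xi,Rq(x)\rangle+\gamma_2\|q(x)\|^2/2$. Therefore

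$$
\langle\xi,Rq(x)-w\rangle+\frac{\gamma_2}2\big(\|q(x)\|^2-\rho^2\big)\ge-O(\mathcal E).
$$

The four choices $\gamma=(\pm\varepsilon\alpha,0)$ and $(0,\pm\varepsilon\alpha)$ yield

$$
|\langle\hat u,Rq(x)-w\rangle|=O(\varepsilon\rho\sqrt d),\qquad\big|\|q(x)\|^2-\rho^2\big|=O(\varepsilon\rho^2).
$$

By Chebyshev, $\big|\|R^\top\hat u\|^2/d-1\big|\le\varepsilon$ with probability at least $1-2/(d\varepsilon^2)$. Expanding $\|q(x)-R^\top u/d\|^2$ proves the claim with $O(\varepsilon)$ in place of $\varepsilon$. It remains to divide $\varepsilon$ by a constant. ∎

## C. Proof of Theorem 3.3

Set $y_0:=\max(K/4,\rho\sqrt K/2)$. Let $I$ be the set of words that are not rare or that satisfy $\tau f_j>y_0$.

**Lemma C.1 (Few sensitive words).** *Let $p$ be $K$-diffuse with $K\ge32$. Then $|I|\le17d/K$ and $\kappa\ge-\log(6K)$. For $j\notin I$, we have $e^{c_j}/6\le H_j\le e^{-K/8}$, and in particular $c_j<0$.*

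*Proof.* The function $H$ is increasing. For $y\ge0$,

$$
H(c)\ge\frac{1\wedge e^c}6,\qquad H(c+y)\le e^yH(c),\qquad H(c+y)\le H(c)^{1/2}e^{y^2/(2\rho^2)}. \tag{15}
$$

The first two bounds follow from (9) and $H\ge h/2$. The third follows by shifting the Gaussian variable and applying Cauchy–Schwarz.

Let $b_*:=-K-\kappa$. Rare words have $b_j\le b_*$, so

$$
d\ge\sum_{j\text{ rare}}H(b_j)\ge\sum_{j\text{ rare}}dp_je^KH(b_*)\ge\frac{de^K}KH(b_*).
$$

Hence $H(b_*)\le Ke^{-K}\le e^{-K/2}$, and the first bound in (15) gives $\kappa\ge-\log(6K)$. The other two give $H(b_j+y)\le e^{-K/8}<1/6$ for rare $j$ and $0\le y\le y_0$. This proves the claims for $j\notin I$.

Now let $j$ be rare with $\tau f_j>y_0$. The map $y\mapsto y-\mathbb E\omega(b_j+y+\rho g_j)$ has derivative $1-H(b_j+y)>0$ and equals $w_j$ at $y=\tau f_j$. At $y=0$ it is at least $-1-\rho/2$, because $b_j<0$. So

$$
w_j\ge y_0(1-e^{-K/8})-1-\frac\rho2\ge y_0\Big(1-e^{-4}-\frac4K-\frac1{\sqrt K}\Big)\ge\frac{y_0}2\ge\frac{\rho\sqrt K}4 .
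$$

Since $\|w\|^2\le d\rho^2$, there are at most $16d/K$ such words. ∎

We can now prove the theorem. As $V\le\rho^2$, we may assume $K\ge32$. For $j\notin I$, (8) and $0<h_j<1$ give

$$
\operatorname{Var}W_j\le\rho^2\int_0^1H_j^{2/(1+s)}ds\le\rho^2H_j\int_0^1H_j^{(1-s)/2}ds\le\frac{2\rho^2H_j}{\log(1/H_j)}\le\frac{16\rho^2H_j}K .
$$

These words contribute at most $16\rho^2/K$ to $V$. By (10), the words of $I$ contribute at most $17\rho^2/K$. The second claim follows from Theorem 3.1 with $u=w$ and $u=0$. ∎

## D. Omitted proofs for the explicit weights

In this section, $\lesssim$ and $O(\cdot)$ hide constants depending on $\alpha$, and also on $\beta$ in Section D.2.

### D.1 Proof of Theorem 4.1

**Step 1: Proof of (4).** Let $\tilde u:=(\tau f)\wedge(v+\kappa_+)$. Note that $(\tau f_j)\wedge(-b_j)=\tau f_j-(c_j)_+$. By Lemma C.1, $-b_j$ differs from $v_j+\kappa_+$ by at most $\log_+(dp_j)+\log(6K)$. Since $\omega(c_j)\le\mathbb ES_j\le\omega(c_j)+\rho$, (9) gives

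$$
|w_j-\tilde u_j|\le\rho+1+\log_+\mathbb ES_j+\log_+(dp_j)+\log(6K).
$$

We square and sum over $I$, using $\log_+y\le\log K+\sqrt{y/K}$ and $\sum_j(\mathbb ES_j+dp_j)=\tau+d$. The total is $\lesssim d(\rho+\log K)^2/K$.

For $j\notin I$, the inequality $c_j<0$ gives $\tilde u_j=\tau f_j$ and $S_j\le1+\rho|g_j|$. By Hölder,

$$
\tilde u_j-w_j=\mathbb E\,h_j(1+S_j)\le2(1+\rho)H_j^{3/4}.
$$

The squares sum to at most $4(1+\rho)^2de^{-K/16}$. This proves (4).

**Step 2: A bound on $\rho$.** Let $\bar u:=(\tau f)\wedge v$ and $E:=\rho_0^2+\log K$. Both $\tau$ and $\tau_0$ lie in $[d/(1+\alpha),d/\alpha]$, so $\|\bar u\|\lesssim\|u\|$. Put $Y_j:=W_j+\rho g_j-\kappa=\log(S_j/(dp_j))$.

- If $W_j\le0$, then $W_jY_j\le S_j(Y_j)_-\le dp_j$.
- If $W_j>0$, then $S_j,W_j\le\tau f_j$. So $Y_j\le v_j+\sqrt{\tau f_j}$ and $Y_j\le\tau f_j+\rho|g_j|+\log(6K)$.

In both cases,

$$
W_jY_j\le|W_j|\big(\bar u_j+\sqrt{\tau f_j}\big)+\tau f_j\big(\rho|g_j|+\log(6K)\big)+dp_j .
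$$

By (11) and Cauchy–Schwarz, $\alpha\tau\rho^2\le\rho\sqrt d(\|\bar u\|+\sqrt\tau)+\tau(\rho+\log(6K))+d$. Hence

$$
\rho^2\lesssim E. \tag{16}
$$

If $\max(\rho^2,\rho_0^2)>K/32$, then $E\gtrsim K$, and (6) follows from $\|w-u\|\le\sqrt d(\rho+\rho_0)\lesssim\sqrt{dE}$. We assume from now on that $\rho^2,\rho_0^2\le K/32$.

**Step 3: Removing $\kappa$.** Outside $I$ we have $\tau f_j\le y_0=K/4\le v_j$, so $\tilde u_j=\bar u_j=\tau f_j$. On $I$,

$$
0\le\tilde u_j-\bar u_j\le\kappa_+\wedge\tilde u_j\le\kappa_+\wedge|w_j|+|w_j-\tilde u_j|.
$$

Because $\omega$ is $1$-Lipschitz, $w_j\ge-\mathbb E\omega(b_j+\rho g_j)\ge-dp_je^{\rho^2/2-\kappa}$. As the weights sum to zero, $\|w\|_1\le2de^{\rho^2/2-\kappa}$. Thus

$$
\sum_{j\in I}(\kappa_+\wedge|w_j|)^2\le\min\big(|I|\kappa_+^2,\ 2d\kappa_+e^{\rho^2/2-\kappa}\big)\lesssim dE^2/K,
$$

where we use the first term if $\kappa\le\rho^2+4\log K$ and the second otherwise. Together with (4), this gives $\|w-\bar u\|\lesssim E\sqrt{d/K}$.

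**Step 4: Identifying $\tau$.** By (3),

$$
\alpha\tau+\sum_j\bar u_j-d=\sum_j(\bar u_j-w_j-H_j).
$$

The terms in $I$ contribute at most $\sqrt{|I|}\,\|w-\bar u\|+|I|\lesssim dE/K$ in absolute value. Every other term equals $\mathbb E(S_j-h_j)$, and Lemma C.1 gives

$$
0\le\mathbb E(S_j-h_j)\le\mathbb ES_j^2\le e^{2c_j+2\rho^2}\le36e^{-K/16}H_j .
$$

The whole sum is therefore $O(dE/K)$. The map $y\mapsto\alpha y+\sum_j(yf_j)\wedge v_j$ has slope at least $\alpha$, so $|\tau-\tau_0|\lesssim dE/K$. Finally,

$$
\|\bar u-u\|\le|\tau/\tau_0-1|\,\|u\|\lesssim(E/K)\rho_0\sqrt d\le E\sqrt{d/K}.\qquad∎
$$

### D.2 Proof of Theorem 4.2

**Step 1: The scalars are small.** Let $t:=\kappa+\log(\tau/d)$ and $Y_j:=W_j+\rho g_j-t$, so that $S_j=\tau p_je^{Y_j}$. Set

$$
J:=\sum_jp_j\mathbb E(e^{Y_j}-1)Y_j,\qquad A:=\sum_jp_j\mathbb E|Y_j| .
$$

Since $(e^y-1)y\ge\frac12(y^2\wedge|y|)$, we have $A\lesssim\sqrt J+J$. Summing $p_j|t|\le p_j(|w_j|+\mathbb E|Y_j|)$ over the words with $p_j\le1/d$ gives $\beta|t|\le\rho+A$. By (11) and $\|w\|_1\le2\tau$,

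$$
\alpha\rho^2+J=\langle f-p,w\rangle\le\zeta\sum_j\Big(p_j+\frac1d\Big)|w_j|\le\zeta\Big(|t|+A+\frac2\alpha\Big)\lesssim\zeta(1+\rho^2+J).
$$

For small $\zeta$, it follows that $\rho^2+J\lesssim\zeta$ and $|t|\lesssim\sqrt\zeta$.

**Step 2: Linearization.** Put

$$
\tau':=\tau e^{-t},\qquad k_j:=\frac{\tau'p_j}{1+\tau'p_j},\qquad n_j:=\frac{\tau f_j-\tau'p_j}{1+\tau'p_j}.
$$

Then $|n_j|\lesssim\sqrt\zeta$ and $\|k\|^2\le\sum_jk_j\lesssim d$. In terms of $X_j:=W_j+\rho g_j$, Eq. (2) becomes

$$
(1-k_j)X_j+k_j(e^{X_j}-1)=n_j+(1-k_j)\rho g_j. \tag{17}
$$

The left side is increasing in $X_j$ and is at least $X_j$. Since $1-e^{-2y}\ge y$ on $[0,1/2]$, it follows that $|X_j|\le2|n_j|+\rho|g_j|$. Taking expectations in (17),

$$
|w_j-n_j|=k_j\mathbb E(e^{X_j}-1-X_j)\lesssim k_j(n_j^2+\rho^2)\lesssim\sqrt\zeta\,k_j(|n_j|+\rho).
$$

Thus $\|w-n\|\lesssim\sqrt\zeta(\|n\|+\rho\sqrt d)$. For small $\zeta$, using $\sum_jw_j=0$, we deduce

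$$
\|n\|\lesssim\rho\sqrt d,\qquad\|w-n\|\lesssim\rho\sqrt{\zeta d},\qquad\Big|\sum_jn_j\Big|\lesssim\rho d\sqrt\zeta. \tag{18}
$$

**Step 3: Identifying $a$ and $\theta$.** We have $|\log(h_j/k_j)|\le|X_j|$, so $H_j=k_j(1+O(\sqrt\zeta))$. By (3), $\alpha\tau'+\sum_jk_j=d+O(d\sqrt\zeta)$. As a function of $\tau'$, the left side has slope at least $\alpha$, and it equals $d$ at $1/a\in[d/(1+\alpha),d/\alpha]$. Hence $a\tau'$ and $a\tau$ are both $1+O(\sqrt\zeta)$.

Let $\ell_j:=p_j/(a+p_j)$, so that $\|\ell\|^2\le d$ and $\sum_j\ell_j\ge\beta/(a+1/d)\gtrsim d$. Define

$$
u'_j:=\frac{f_j-e^{-t}p_j}{a+p_j}=\frac{1+(a\tau'-1)\ell_j}{a\tau}\,n_j .
$$

By (18), $\|u'-n\|\lesssim\rho\sqrt{\zeta d}$ and $|\sum_ju'_j|\lesssim\rho d\sqrt\zeta$. Since $u=u'-\ell\sum_ju'_j/\sum_j\ell_j$, we get $\|u-w\|\lesssim\rho\sqrt{\zeta d}$. Finally, $\rho\sqrt d\lesssim\|w\|$ by (11). ∎

## E. Remaining proofs

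### E.1 Proof of Proposition 3.4

Let $n:=\lfloor cd/K\rfloor\ge cd/(2K)$, with $c\le1/(4+4\alpha)$. Words of the document have $\tau f_j,\tau_0f_j\ge4K$. So (5) gives them weight $u_j=K$, and $\rho_0^2\le cK$.

Take $K_0\ge32$ large enough that $\log K\le cK$. By (6), $\|w-u\|^2\le4C_\alpha^2c^2dK$. At most $4C_\alpha^2c^2d/K$ words of the document can then have $w_j>2K$, and this is at most $n/2$ for small $c$.

The others have $\mathbb ES_j\ge2K$. By (16), $\omega(c_j)\ge2K-\rho\ge1$ for large $K_0$, so $H_j\ge1/4$. Now (10) gives $V\ge n\rho^2/(32d)\ge c\rho^2/(64K)$. ∎

### E.2 Proof of Proposition 3.5

Write $q=q(x)$ and $F=L(R\,\cdot)$. Let $s$ be the probability vector proportional to $(p_je^{\langle r_j,q\rangle})_j$, and define

$$
B(o):=F(q+o)-F(q)-\langle\nabla F(q),o\rangle=\log\sum_js_je^{\langle r_j,o\rangle}-\langle R^\top s,o\rangle .
$$

Bound each $F(q_{\rm DM}+o_t)$ from below by the tangent of $F$ at $q$, where $\nabla F(q)=-\alpha q$. Comparing the distributed memory objective at $q_{\rm DM}$ and at $q$ then gives

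$$
\frac\alpha2\|q_{\rm DM}-q\|^2\le\frac1T\sum_tB(o_t).
$$

For orthogonal $Q$, replacing $R$ by $RQ$ preserves both the law of $R$ and the vector $s$. To compute $\mathbb EB(o)$, we may therefore replace $o$ by an independent uniform vector $o'$ of the same norm. The linear term averages to zero, and $\mathbb E_{o'}e^{\langle r,o'\rangle}\le e^{\|r\|^2\|o\|^2/(2d)}$. By Jensen,

$$
\mathbb EB(o)\le\frac{\|o\|^2}{2d}\,\mathbb E\max_j\|r_j\|^2 .
$$

We conclude with $\mathbb E\max_j\|r_j\|^2\le4\log\big(D\,\mathbb Ee^{\|r_1\|^2/4}\big)\le4\log D+2d$. ∎
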